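\documentclass{llncs}

\usepackage[letterpaper,margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,times}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\boA}{{\bf A}}
\newcommand{\Pol}{\mbox{\rm P}}
\newcommand{\NP}{\mbox{\rm NP}}
\newcommand{\ECSP}{\mbox{\rm ECSP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\load}{\mathit{load}}
\newcommand{\col}{\mathit{col}}
\newcommand{\alg}{$\mathtt{ComputeAnswers}_b$}
\newcommand{\done}{\hfill$\lhd$}

\begin{document}

\title{On the Limits of Width Measures:\\
Polynomial-Delay Enumeration of Projected CSP Solutions
Has No Width Characterization Unless P\,=\,NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Structural tractability results for constraint satisfaction are usually expressed by bounding some width measure of
the left-hand structures. It has been open whether such a measure characterizes the bounded-arity classes whose
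solutions, projected to arbitrary output variables, can be enumerated with polynomial delay. Greco and Scarcello
showed that treewidth does so for minor-closed classes, assuming ${\rm FPT}\neq{\rm W}[1]$. We prove that in general
no measure does, unless $\Pol=\NP$. Over a fixed finite vocabulary we construct two classes, both in $\NP$, each of
which admits polynomial delay for every right-hand structure and every set of output variables. On their union,
already finding two projected solutions is $\NP$-hard. Hence a function, computable or not, that is bounded on
precisely the tractable decidable classes exists if, and only if, $\Pol=\NP$. The setting is the usual one: both
structures are part of the input, membership in the class is a promise, and memory is unrestricted. The obstruction
disappears when every projected solution must be certified by a full solution.
\end{abstract}

\section{Introduction}

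\subsection{Constraint Satisfaction and Width Measures}

An instance of the constraint satisfaction problem (CSP) is a pair $(\A,\B)$ of finite relational structures, and its
solutions are the homomorphisms from $\A$ to $\B$. A \emph{structural restriction} requires $\A$ to come from a class
$\boA$ and leaves $\B$ arbitrary. For each computational task, one would like a measure of $\A$ whose boundedness on
$\boA$ is equivalent to tractability.

For recursively enumerable classes of bounded arity, and assuming ${\rm FPT}\neq{\rm W}[1]$, such a measure has been
found several times. It is the treewidth of the core for the decision problem~\cite{G07}, the treewidth for
counting~\cite{DJ04}, and the treewidth of a valued core for optimization~\cite{CRZ22}.

\subsection{Enumeration of Projected Solutions}

In the enumeration problem we are also given a set $O$ of \emph{output variables}, and we must list the restrictions
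of the solutions to $O$. In database terms, we must list the answers of a conjunctive query. The standard notion of
tractability is enumeration \emph{with polynomial delay} (WPD). The question of which classes admit it goes back to
Grohe~\cite{G07} and to Bulatov, Dalmau, Grohe, and Marx~\cite{BDGM12}.

The latter authors gave evidence that the question is difficult: a classification would also classify the CSPs with a
fixed right-hand structure. That problem has since been solved~\cite{B17,Z20}, and their argument does not exclude a
width measure. It relies on \emph{padding}: isolated variables produce many trivial solutions, and these buy time to
compute the others. Carmeli and Segoufin~\cite{CS23} found related phenomena for constant and linear delay.

Greco and Scarcello~\cite{GS10} studied a version where polynomial delay is required for \emph{every} choice of $O$.
Padding variables can then be projected away, so a clean answer looks more likely. They proved that, assuming
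${\rm FPT}\neq{\rm W}[1]$, a recursively enumerable bounded-arity class closed under taking minors is tractable in this
sense exactly when it has bounded treewidth. They left the general case open. Treewidth itself is easily seen not to be
the general answer (Example~\ref{ex:apex}), so the question is which measure should replace it. Three aspects of the
problem matter for our answer.

\smallskip
({\em Which classes?}) As in~\cite{G07,BDGM12,GS10}, membership of $\A$ in $\boA$ is a promise, and $\boA$ need not be
recognizable in polynomial time. This generality is already needed for the class of structures whose cores have
treewidth at most $k$. Like that class, ours belong to $\NP$.

\smallskip
({\em Which resources?}) The delay is polynomial in the size of the whole instance, including $\A$. As in the
definitions of~\cite{BDGM12,GS10}, there is no bound on memory. Our algorithms may use exponential space.

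\smallskip
({\em With or without certificates?}) Greco and Scarcello distinguish plain enumeration from \emph{certified}
enumeration, where each projected solution comes with a proof. The existence of a width characterization turns out to
depend on this distinction.

\subsection{Contribution}

\paragraph{Enumeration over arbitrary output variables:}
\begin{description}
\item[(1)] We construct two classes $\boA_0$ and $\boA_1$ over one finite vocabulary. Each is solvable WPD for all
  right-hand structures and all sets of output variables (Theorem~\ref{thm:easy}). This holds unconditionally.
\item[(2)] On $\boA_0\cup\boA_1$, two projected solutions cannot be found in polynomial time unless $\Pol=\NP$
  (Theorem~\ref{thm:hard}). Yet all of them can be computed in polynomial time per solution on average.
\item[(3)] A measure bounded on two classes is bounded on their union. Hence a width measure characterizing polynomial
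  delay exists if, and only if, $\Pol=\NP$ (Theorem~\ref{thm:main}). The same holds for Boolean combinations of finitely
  many boundedness conditions, and for classes of queries with prescribed output variables. No computability assumption
  is made on the measures.
\end{description}

\paragraph{Certified enumeration, with full solutions as certificates:}
\begin{description}
\item[(4)] Here a characterizing measure exists, for a generic reason that gives no structural description of it.
  Neither $\boA_0$ nor $\boA_1$ admits certified enumeration WPD unless $\Pol=\NP$ (Proposition~\ref{prop:cert}).
\end{description}

We make no claim about enumeration in polynomial space. Nor does the negative result apply if only classes recognizable
in polynomial time are considered, or if $\A$ may be preprocessed for free. In those two settings an algorithm can
first decide which class contains $\A$.

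The construction encodes two formulas, at least one of them satisfiable. For one choice of $\B$ and $O$, every
nontrivial projected solution names a satisfiable formula, and finding such a name is hard by Selman's
argument~\cite{S79}. An algorithm that is \emph{told} a correct name can write down many projected solutions without
knowing a satisfying assignment. As in~\cite{BDGM12}, these buy time. The main work is to make this succeed for every
$O$ and every $\B$. For each $O$, we retract $\A$ onto a substructure whose treewidth is so small that the output
variables themselves pay for evaluating it.

\section{Preliminaries: Structures, Measures, and Delay}

Let $\A$ and $\B$ be finite structures over the same vocabulary, with universes $A$ and $B$. We write $\A[X]$ for the
substructure induced by $X\subseteq A$. The \emph{primal graph} of $\A$ joins two elements if they occur in a common
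tuple, and tree decompositions of $\A$ are those of this graph. For $O\subseteq A$, the \emph{answers} of $(\A,\B,O)$
are the restrictions to $O$ of the homomorphisms from $\A$ to $\B$. We put $[m]=\{1,\dots,m\}$.

In the problem $\ECSP(\boA)$ we are given $(\A,\B,O)$ with $\A\in\boA$, and we must output each answer exactly once.
The input size is denoted by $n$. Algorithms are deterministic random access machines with logarithmic cost. An
algorithm runs WPD if it spends $\poly(n)$ time before the first output, between consecutive outputs, and after the
last one. We call $\boA$ \emph{tractable} if $\ECSP(\boA)$ is solvable WPD.

\begin{definition}\em
A \emph{width measure} is any function $w$ from structures to nonnegative reals. It \emph{characterizes tractability}
over a vocabulary $\tau$ if a decidable class of $\tau$-structures is tractable exactly when $w$ is bounded on it.
\hfill$\Box$
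\end{definition}

\begin{example}\label{ex:apex}
Consider the graphs with a looped vertex $v$ adjacent to all other vertices. Any homomorphism defined on an induced
subgraph containing $v$ extends to the whole graph, by sending the remaining vertices to the image of $v$. So we can
test in polynomial time whether a partial assignment extends to a solution, and backtracking over $O$ runs WPD. This
class is tractable and has unbounded treewidth.\done
\end{example}

Call an algorithm \emph{steady} if it produces all answers and nothing else, possibly with repetitions, and there is a
polynomial $p$ with the following property. At every moment, the time spent is at most $p(n)(1+k)$, where $k$ is the
number of distinct answers produced so far. The next fact is a standard buffering argument (see, e.g.,~\cite{CS19,CK21}).

\begin{lemma}\label{lem:steady}
Every steady algorithm can be turned into one that runs WPD.
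\end{lemma}
\begin{proof}
Simulate it, keep the answers in a trie, and append each new one to a queue. If it is still running after $j\,p(n)+1$
steps, it has produced at least $j$ distinct answers, and we output the $j$-th. When it halts, we output the rest of
the queue.\done
\end{proof}

\section{Tree Decompositions and Projected Solutions}

Given a tree decomposition of width $t$ and a domain of size $D$, the usual algorithm spends $D^{O(t)}\poly(n)$ time on
each answer. We need to pay $D^{O(t)}$ only once. Listing projected patterns, and turning listing into enumeration,
have been studied by Bringmann, Fischer, and Wang~\cite{BFW26}, and we claim no novelty for this section. We give
proofs because $t$ is unbounded here, and the cost per answer must be polynomial in the number of variables.

We use two known facts.
\begin{itemize}
\item Two $0/1$ matrices of dimensions $M^{10}\times M$ and $M\times M^{10}$ can be multiplied over the integers in
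  time $M^{20}\poly(\log 2M)$. This is due to Coppersmith~\cite{C82}; see~\cite[Section~4]{W14} for this form. By
  cutting into blocks, an $x\times M$ matrix and an $M\times k$ matrix of zeros and ones can be multiplied in time
  $(x+M^{10})(k+M^{10})\poly(\log(2xkM))$.
\item A $k\times k$ transposed Vandermonde matrix with distinct nonzero nodes, or its inverse, can be applied to a
  vector with $k\,\poly(\log 2k)$ field operations~\cite[Chapter~3]{P01}.
\end{itemize}

The first lemma follows the output densification method of Abboud, Bringmann, Fischer, and K\"unnemann~\cite{ABFK24},
with recovery from power sums as in~\cite{BFN22}.

\begin{lemma}\label{lem:rect}
Let $X_1,Y_1,\dots,X_M,Y_M\subseteq\{0,\dots,L-1\}$ be nonempty sets of total size $L$. The set
$\bigcup_j X_j\times Y_j$ can be computed in time $(N+LM^{10}+M^{20})\poly(\log L)$, where $N$ is its size.
\end{lemma}
\begin{proof}
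Find a prime $p$ with $2L<p\le 4L$ by sieving. Write the elements of each $Y_j$ with $\lceil\log_2 L\rceil$ bits. Let
$Y_j^h$ be the set of their $h$-bit prefixes, and identify the $2^h$ possible prefixes with distinct nonzero elements
of $\mathbb{F}_p$. For $x\in\bigcup_jX_j$, put
\[ c^h_x(y)=|\{j : x\in X_j,\ y\in Y_j^h\}|<p. \]
We compute the supports of all $c_x^h$ for $h=0,1,\dots$ in turn. Level $0$ is trivial, and the last level gives the
required set.

The support of $c^h_x$ lies among the $k_x$ one-bit extensions of the support of $c^{h-1}_x$. Here $k_x\le 2^h<2L$ and
$\sum_x k_x\le 2N$. So $c_x^h$ is obtained by solving a transposed Vandermonde system of size $k_x$, once we know
\[ \sum_y c^h_x(y)\,y^e=\sum_{j:\,x\in X_j}\ \sum_{y\in Y^h_j}y^e \qquad (0\le e<k_x). \]
The inner sums, for all $j$ and all $e<2^h$, take $M$ transposed Vandermonde products of size $2^h$. For the outer
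sums, group the elements $x$ by the least power of two $k\ge k_x$. A group of $g$ elements requires one
$g\times M\times k$ matrix product over $\mathbb{F}_p$. Splitting entries into bits, it costs
$(g+M^{10})(k+M^{10})\poly(\log L)$. The terms $gk$ sum to at most $4N$, and there are $O(\log L)$ groups and
levels.\done
\end{proof}

\begin{lemma}\label{lem:list}
There is an algorithm that, given a CSP instance with domain size $D$, a set $O$ of output variables, and a tree
decomposition of width $t$, produces all answers, possibly with repetitions. At every moment it has spent time at most
$\poly(n)\,(D^{35(t+1)}+k)$, where $k$ is the number of distinct answers produced so far. The polynomial does not
depend on $t$.
\end{lemma}
\begin{proof}
Put $M=D^{t+1}$, let $N$ be the number of answers, and make the decomposition tree have maximum degree three. Dynamic
programming tests in time $M\poly(n)$ whether a partial assignment extends to a solution. Hence the solutions extending
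a partial assignment, projected to any set of variables, can be listed with delay $M\poly(n)$.

We first compute all answers in total time $\poly(n)(M^{35}+N)$. Consider an edge of the tree. The intersection $S$ of
its two bags splits the other variables into sides $V_1$ and $V_2$, and no constraint meets both sides. Let $\pi$ be
an assignment to $S$ that extends to a solution. Let $X_\pi$ and $Y_\pi$ be the projections of the solutions extending
$\pi$ to $O\cap(S\cup V_1)$ and to $O\cap V_2$. These solutions yield exactly the answers $X_\pi\times Y_\pi$.

Call $\pi$ \emph{large} if both sets have at least $M^{11}$ elements. The large assignments are identified in time
$M^{13}\poly(n)$. For each of them, $|X_\pi|,|Y_\pi|\le N/M^{11}$. So their sets have total size $L\le 2N/M^{10}$,
and we can list these sets and number their elements in time $N\poly(n)$. Lemma~\ref{lem:rect} then computes the union
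of the products in time $\poly(n)(N+M^{20})$. We do this for every edge. In addition, for every bag and every
assignment to it, we list up to $M^{33}$ answers of the solutions extending that assignment. This takes
$M^{35}\poly(n)$ time.

No answer is missed. Indeed, take a solution $f$ that is not large on any edge. Orient each edge away from a side with
fewer than $M^{11}$ projections, and consider a sink of the tree. Every variable outside its bag lies in one of at
most three such sides. So the solutions that agree with $f$ on this bag yield at most $M^{33}$ answers, and all of
them were listed.

Next, given $k\ge1$, we find either all answers or more than $k$ of them in time $\poly(n)(M^{35}+k)$. Run the above
procedure with a time limit that suffices when there are at most $k$ answers, also for instances with some output
variables fixed. If it does not finish, there are more than $k$ answers. In that case, fix one more output variable in
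all $D$ ways and run the procedure on each resulting instance, with the same limit. If all these runs finish, together
they give more than $k$ answers. Otherwise, continue with an instance whose run did not finish. There are at most
$|O|$ such steps.

Finally, do this for $k=1,2,4,\dots$ until the run on the original instance finishes. There are $\poly(n)$ rounds, and
more than $k/2$ distinct answers are known before round $k>1$ starts. The bound follows.\done
\end{proof}

\section{Two Classes with an Intractable Union}

We now map a pair $(\varphi_0,\varphi_1)$ of CNF formulas, in polynomial time, to a structure
$\A(\varphi_0,\varphi_1)$. All constants below are independent of the formulas. We use the following known results.
\begin{itemize}
\item There are a finite alphabet $\Sigma\supseteq\{0,1\}$, an integer $d$, and a polynomial-time map from CNF formulas
  $\varphi$ to nonempty lists $\Phi$ of binary constraints over $\Sigma$, with every variable in at most $d$
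  constraints, such that the following holds. If $\varphi$ is satisfiable, so is $\Phi$. Otherwise, no assignment
  satisfies more than a quarter of $\Phi$. This is the PCP theorem~\cite{ALMSS98} with bounded
  occurrences~\cite{F98}, followed by parallel repetition~\cite{R98}.
\item For every $\lambda>0$ there is an $e$ such that, for every perfect square $m$, one can build in polynomial time
  an $e$-regular multigraph on $[m]$ whose nontrivial normalized eigenvalues have absolute value at most $\lambda$.
  Powers of the Margulis--Gabber--Galil graphs have this property~\cite[Section~8]{HLW06}.
\end{itemize}

\subsection{Tests and Bundles}

Let $\Phi_0$ and $\Phi_1$ be the lists for $\varphi_0$ and $\varphi_1$, on disjoint variables. By taking disjoint
copies, we may assume that both have $m$ constraints, where $m$ is a perfect square exceeding the total length of the
formulas. For $k\in[m]$, introduce a new variable $\sigma_k$, called a \emph{selector}. The $k$-th \emph{test} has five
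variables: $\sigma_k$ and those of the $k$-th constraints of $\Phi_0$ and $\Phi_1$. It holds if all five values are in
$\Sigma$, $\sigma_k\in\{0,1\}$, and the $k$-th constraint of $\Phi_{\sigma_k}$ is satisfied.

Write $k\sim k'$ if $k\ne k'$ and the two tests share a variable. This graph has degree less than $4d$, so we can
compute a proper coloring $\col:[m]\to[4d]$. Take a multigraph as above with $\lambda^2\le1/(160d)$, and let
$\Gamma(k,j)$ be the $j$-th neighbor of $k$. Put $r=e^{4d}$.

For each of the $r$ vectors $\alpha\in[e]^{4d}$, make a disjoint copy of all tests and their variables. Let $W$ be the
set of all resulting variables. Place the test $(k,\alpha)$ in the \emph{bundle} numbered
$\Gamma(k,\alpha_{\col(k)})$. There are $m$ bundles, with $r$ tests each.

We shall only require nine tenths of the tests in each bundle to hold. The next lemma says that the effect of
disturbing some variables can then be confined. Its proof is of the kind used for expander codes~\cite{SS96}.

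\begin{lemma}\label{lem:closure}
There is an integer constant $c_0$ such that, for every $X\subseteq W$, one can compute in polynomial time a set
$Y\supseteq X$ with $|Y|\le c_0|X|$ and the following property. Every bundle either has all its variables in $Y$, or
has at most $r/10$ tests with a variable in $Y$.
\end{lemma}
\begin{proof}
Start with $Y=X$. While some unmarked bundle has more than $r/10$ tests meeting $Y$, mark it and add its variables to
$Y$. It remains to bound the number of marked bundles. If $X=\emptyset$ there are none, so assume $X\neq\emptyset$.

Consider a stage with $x$ marked bundles, and let $f(k)$ be the fraction of $j\in[e]$ for which $\Gamma(k,j)$ is
marked. The eigenvalue bound gives $\sum_kf(k)^2\le x^2/m+\lambda^2x$. At least $rx/10$ tests in marked bundles either
meet $X$ or share a variable with another test in a marked bundle. At most $d|X|$ tests meet $X$. If $k\sim k'$, then
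$\col(k)\ne\col(k')$, so exactly $r f(k)f(k')$ vectors $\alpha$ put both $(k,\alpha)$ and $(k',\alpha)$ in marked
bundles. Summing over ordered pairs, we get
\[
\frac{rx}{10}\ \le\ d|X|+r\sum_{k\sim k'}f(k)f(k')\ \le\ d|X|+4drx\Big(\frac xm+\lambda^2\Big).
\]
For $x\le m/(160d)$ the last term is at most $rx/20$, and hence $x\le20d|X|$. Thus either the process stops with
$x\le 20d|X|$, or $m<160d(20d|X|+1)$. In both cases $O(|X|)$ bundles are marked, and each adds at most $5r$
variables.\done
\end{proof}

\subsection{Wires, Hubs, and Votes}

Lemma~\ref{lem:closure} confines the effect of $j$ variables to $c_0j$ variables. Our algorithm needs treewidth about
$\varepsilon j$ for a small $\varepsilon$. To obtain it, we connect variables to tests by long wires, a few of which
may be cut. Fix the constants
\[
c_1=5r+d+1,\quad \varepsilon=\frac1{105c_1},\quad a=\frac{2dc_0+3}{\varepsilon},\quad
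\ell=a^2,\quad K=a^3,\quad q=50\ell K .
\]
Let $\Delta$ be the disjoint union of $\Sigma$ and the family of subsets of $[q]$ of size at most $K$. We define a CSP
instance $I$ with domain $\Delta$.

A \emph{cable} is a pair consisting of a test and one of its five variables. For each \emph{layer} $i\in[q]$, the
instance has the following variables.
\begin{itemize}
\item A copy $x^i$ of each $x\in W$. Copies of selectors are again called selectors.
\item For each cable $\gamma$ with variable $x$, a \emph{wire}. It consists of \emph{joints}
  $w^i_{\gamma,0},\dots,w^i_{\gamma,\ell}$, where $w^i_{\gamma,0}$ is $x^i$ itself, and of a \emph{midpoint}
  $y^i_{\gamma,p}$ and a \emph{buffer} $u^i_{\gamma,p}$ for each \emph{position} $p\in[\ell]$. The last joint is the
  \emph{port} of the wire.
\item Three \emph{votes} for each selector $\sigma^i$.
\end{itemize}
All layers share one \emph{hub} $h_{\gamma,p}$ for each cable and position, and one \emph{switch} $s$. The copies $x^i$,
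the joints, and the midpoints are the \emph{data variables}. Each has an \emph{owner} in $W$, namely the corresponding
$x$. The owner of a vote is the owner of its selector.

Every constraint has $s$ as its first argument and requires $s\in\{0,1\}$. In addition:
\begin{description}
\item[(C1)] For each position $p$ of each wire there are two constraints, one for each
  $w\in\{w^i_{\gamma,p-1},w^i_{\gamma,p}\}$. If $s=1$, then $w=y^i_{\gamma,p}$ or $u^i_{\gamma,p}=1$.
\item[(C2)] For each buffer there is a constraint. If $s=1$ and $u^i_{\gamma,p}=1$, then $h_{\gamma,p}$ is a set
  containing $i$.
\item[(C3)] For each bundle and layer there is a constraint on the $5r$ corresponding ports. If $s=1$, then at least
  $9r/10$ tests of the bundle hold when evaluated on their ports.
\item[(C4)] For each selector $\sigma^i$ there is a constraint. If $s=1$, then $\sigma^i\in\{0,1\}$ and at least two of
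  its votes equal $\sigma^i$. If $s=0$, then all three votes are $0$.
\end{description}
Let $V$ be the set of variables other than $s$, and let $G$ be the primal graph of $I$ restricted to $V$. In $G$, hubs
are adjacent only to their buffers, and no two buffers are adjacent. Each data variable has fewer than $c_1$ data
variables as neighbors.

The all-zero assignment is a solution of $I$. If $\varphi_b$ is satisfiable, there is also an assignment
$\theta:W\to\Sigma$ that satisfies every test and gives every selector the value $b$. It yields the \emph{honest
solution}: $s=1$, each data variable takes the $\theta$-value of its owner, all votes are $b$, and all buffers and
hubs are $0$.

\begin{lemma}\label{lem:decode}
Consider a solution of $I$ with $s=1$, and let $b$ be a value taken by at least half of the selectors. Then $\varphi_b$
is satisfiable.
\end{lemma}
\begin{proof}
Call a wire \emph{cut} if one of its buffers is $1$. By (C2), each cable has at most $\ell K$ cut wires. So each test
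has a cut wire in at most $5\ell K=q/10$ layers. By (C1), the two ends of an uncut wire have the same value. By (C3),
at most a tenth of all pairs of a test and a layer fail on their ports.

Hence, for at least $\frac12-\frac1{10}-\frac1{10}=\frac3{10}$ of the triples $(k,\alpha,i)$, the test $(k,\alpha)$ holds
on the variables $x^i$ and its selector is $b$. For some $(\alpha,i)$, therefore, more than a quarter of $\Phi_b$ is
satisfied.\done
\end{proof}

\subsection{The Left-Hand Structures}

Only finitely many relations can occur in (C1)--(C4). Let $\tau$ have a symbol for each of them, and a unary symbol for
each singleton subset of $\Delta$. Let $\T$ be the corresponding $\tau$-structure on $\Delta$. Both $\tau$ and $\T$ are
fixed.

Put $C=\Delta\cup\{s\}$. A tuple over $C\cup V$ is \emph{valid} for $R\in\tau$ if it is sent into $R^\T$ by every map
that fixes $\Delta$ pointwise, sends $s$ to $0$ or $1$, and sends $V$ into $\Delta$. For instance, a constraint (C1)
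becomes valid when its buffer is replaced by $1$. Validity is preserved when variables of $V$ are replaced by elements
of $C$, and when $s$ is replaced by $0$ or $1$.

\begin{definition}\em
The structure $\A(\varphi_0,\varphi_1)$ has universe $C\cup V$. Its relation $R$ contains the scopes of the
$R$-constraints of $I$, together with all tuples valid for $R$ whose entries from $V$ occur together in some
constraint of $I$. For $b\in\{0,1\}$, the class $\boA_b$ consists of the structures isomorphic to some
$\A(\varphi_0,\varphi_1)$ with $\varphi_b$ satisfiable.\hfill$\Box$
\end{definition}

The structure $\A=\A(\varphi_0,\varphi_1)$ is computable in polynomial time, and $\A[\Delta]=\T$. The homomorphisms from
$\A$ to $\T$ are exactly the solutions of $I$, extended by the identity on $\Delta$. Both classes are in $\NP$, since
the formulas are shorter than $\A$.

The roles of the elements can be recovered from any isomorphic copy of $\A$ in polynomial time. The singleton relations
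identify $\Delta$, and $s$ is the only other element that occurs as a first argument. The constraints of $I$ are the
tuples that are not valid. Their symbols and argument positions give the type of each variable, and wires, layers, and
cables are then traced from the ports and hubs.

\begin{theorem}\label{thm:hard}
Let $Z$ be the set of votes. For every $\A\in\boA_0\cup\boA_1$, the instance $(\A,\T,Z)$ has at least two answers. If two
distinct answers can be computed in polynomial time for all such $\A$, then $\Pol=\NP$.
\end{theorem}
\begin{proof}
An honest solution remains a solution when a single vote is changed, so there are two answers. Of any two answers, one
is not all-zero, and thus comes from a solution with $s=1$. By (C4), the majority in each triple of votes is the value
of its selector. Lemma~\ref{lem:decode} then gives an index $b$ such that $\varphi_b$ is satisfiable.

So we can select a satisfiable formula from any pair that contains one. As observed by Selman~\cite{S79}, this decides
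satisfiability. Given $\varphi$, fix its variables one at a time, each time selecting between the two restrictions.
Reject if a call exceeds its time bound or fails to return an index, and check the final assignment.\done
\end{proof}

\section{Enumerating Each Class for All Output Variables}

Throughout this section, $\A=\A(\varphi_0,\varphi_1)$ with $\varphi_b$ satisfiable, and $\B$ and $O\subseteq A$ are
arbitrary. The assignment $\theta$ is used only in the analysis. The algorithm never computes it.

\subsection{Retractions with Small Treewidth}

For each layer $i$, let $X_i$ be the set of owners of the data variables and votes of that layer that belong to $O$.
Let $Y_i\supseteq X_i$ be given by Lemma~\ref{lem:closure}. A wire of layer $i$ is \emph{live} if the variable of its
cable is in $Y_i$. Let $\load(\gamma)$ be the number of live wires of the cable $\gamma$. The \emph{demand} of a hub is
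\[ N(h_{\gamma,p})=\{i\in[q]:\text{the wire of $\gamma$ in layer $i$ is live, or }u^i_{\gamma,p}\in O\}. \]
Define $U(O)\subseteq V$ by including, in this order:
\begin{enumerate}
\item the variables in $O\cap V$, and the hubs whose demand has more than $K$ elements;
\item the variables $x^i$ with $x\in Y_i$, their votes, and all joints of live wires;
\item the buffers of live wires whose hub has been included;
\item the midpoints of live wires whose buffer has been included.
\end{enumerate}
This set is computable in polynomial time without knowing $b$. The map in the next lemma is essentially an
autarky~\cite{MS85}: it satisfies every constraint that it touches.

\begin{lemma}\label{lem:retract}
Let $U=U(O)$. The following map $\rho_O$ is a homomorphism from $\A$ to $\A[C\cup U]$. It fixes $C\cup U$. Outside this
set, it sends
\begin{itemize}
\item a data variable to the $\theta$-value of its owner, and a hub $h$ to $N(h)$;
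\item a buffer to $1$ if its wire is live, and to $0$ otherwise;
\item a vote to $0$ if $b=0$, and to $s$ if $b=1$.
\end{itemize}
\end{lemma}
\begin{proof}
The map only replaces variables by elements of $C$, so it sends the valid tuples of $\A$ to valid tuples of $\A$. It
suffices to show that each constraint of $I$ is either fixed or becomes valid. Note that a data variable or vote of
layer $i$ can be in $U$ only if its owner is in $Y_i$.

(C1) If the wire is not live, both data variables receive the same constant. If it is live and the buffer is outside
$U$, the buffer becomes $1$. If it is live and the buffer is in $U$, the constraint is fixed.

(C2) If the hub is in $U$, then either the buffer is in $U$ as well, or the wire is not live and the buffer becomes
$0$. If the hub $h$ is outside $U$, it becomes $N(h)$. Then either $i\in N(h)$, or the buffer becomes $0$.

(C3) If all variables of the bundle are in $Y_i$, the constraint is fixed. Otherwise, at least $9r/10$ of its tests
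avoid $Y_i$. Their ports receive the values given by $\theta$, so these tests hold.

(C4) If the selector is in $U$, the constraint is fixed. Otherwise, the selector becomes $b$, and the votes become $0$
or $s$. They then equal $b$ when $s=1$, and $0$ when $s=0$.\done
\end{proof}

The graph $G[U(O)]$ may still have large treewidth because of hubs in $O$. We shall branch over the values of some of
these hubs. Call a cable $\gamma$ \emph{thin} if $\load(\gamma)\le a$ and, at each of its $\ell$ positions, $O$ contains
the hub, some buffer, or some midpoint. Let $P(O)$ be the set of hubs in $O$ whose cable is not thin. Define:
\begin{itemize}
\item $o_1$, the number of data variables in $O$;
\item $o_2$, the number of hubs in $O\setminus P(O)$, plus the number of buffers in $O$ whose hub is not in $O$;
\item $o_3$, the number of votes in $O$.
\end{itemize}

\begin{lemma}\label{lem:width}
There is a constant $c_2$ such that a tree decomposition of $G[U(O)\setminus P(O)]$ of width
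\[ t(O)\le\varepsilon\,(o_1+o_2+o_3)+c_2 \]
can be computed in polynomial time.
\end{lemma}
\begin{proof}
Write $U=U(O)$ and $P=P(O)$. By Lemma~\ref{lem:closure}, the total load $\Lambda=\sum_\gamma\load(\gamma)$ is at most
$dc_0(o_1+o_3)$.

Let $S_1$ be the set of hubs in $U\setminus O$. The demand of each has more than $K$ elements, and these demands have
total size at most $\ell\Lambda+o_2$. So $|S_1|\le(\Lambda+o_2)/a$. Let $S_2$ consist of the first and last joints of the
live wires of thin cables. Each position of a thin cable contributes at least one to $o_1+o_2$. So there are at most
$(o_1+o_2)/\ell$ thin cables, and $|S_2|\le2(o_1+o_2)/a$.

Delete $S_1\cup S_2$ from $G[U\setminus P]$. The ends of each wire of a thin cable are now deleted or outside $U$. Thus
what remains of a thin cable is disconnected from the rest and has constant size. No other hub remains, so each of the
other components lies in a single layer.

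Consider a cable $\gamma$ that is not thin and has $\load(\gamma)\le a$. At some position, $O$ contains no hub, buffer,
or midpoint. The demand there has size at most $a\le K$, so the hub, buffers, and midpoints of this position are all
outside $U$. Every wire of $\gamma$ is therefore interrupted at this position.

At most $\Lambda/a$ cables have load greater than $a$. Let $S^i$ consist of the joints $w^i_{\gamma,1}\in U$ of these
cables. Once $S^i$ is deleted as well, every wire of layer $i$ is interrupted. Each remaining component in that layer is
then contained either in the wires and votes of one variable $x^i$, or in the $5r$ wires of one bundle. So it has
constant size. Let $c_2$ bound all these constant sizes.

Take $S_1\cup S_2$ as the root bag. Give it one child for each thin cable, adding what remains of that cable, and one
child for each layer $i$, adding $S^i$. Below the latter, add each remaining component of layer $i$ in a separate
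child. The width is at most
\[
\frac{\Lambda+o_2}{a}+\frac{2(o_1+o_2)}a+\frac\Lambda a+c_2\ \le\ \frac{2dc_0+3}{a}\,(o_1+o_2+o_3)+c_2 ,
\]
as required.\done
\end{proof}

\subsection{Output Variables That Can Be Varied Freely}

Fix a homomorphism $\kappa$ from $\A[C]$ to $\B$. There are only polynomially many, since $C$ has constant size. Take any
$v\in V$. Let $D_\kappa$ be the set of $\beta\in B$ such that extending $\kappa$ by $v\mapsto\beta$ sends every valid
tuple over $C\cup\{v\}$ into the corresponding relation of $\B$. This set does not depend on $v$, and it contains
$\kappa(\Delta)$. Since $\A$ contains these valid tuples for every $v$, each homomorphism extending $\kappa$ maps $V$ into
$D_\kappa$.

Thus $D_\kappa$ bounds the domain of every variable. The next lemma shows that some variables can take \emph{all} of
these values independently.

\begin{lemma}\label{lem:free}
Let $F\subseteq V$ be independent in $G$. Let $\eta$ assign a value in $\{0,1\}$ to $s$ and values in $\Delta$ to the
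neighbors of $F$, so that every constraint of $I$ meeting $F$ becomes valid. Let $g:\A\to\B$ be a homomorphism that
agrees with $\kappa$ on $\Delta$ and with $\kappa\circ\eta$ on the domain of $\eta$. Then $g$ remains a homomorphism when
its values on $F$ are replaced by arbitrary elements of $D_\kappa$.
\end{lemma}
\begin{proof}
Consider a tuple of $\A$ containing $v\in F$. Its other entries from $V$ are neighbors of $v$, and hence outside $F$.
Substituting $\eta$ turns it into a valid tuple over $\Delta\cup\{v\}$. By the definition of $D_\kappa$, its image belongs
to the corresponding relation of $\B$.\done
\end{proof}

We use three independent sets $F_1,F_2,F_3\subseteq O$. Each contains all hubs in $O$. In addition:
\begin{itemize}
\item $F_1$ contains a greedily chosen independent set of at least $o_1/c_1$ data variables in $O$;
\item $F_2$ contains the buffers in $O$ whose hub is not in $O$;
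\item $F_3$ contains one vote in $O$ from each triple of votes that meets $O$.
\end{itemize}
Then $|F_j|\ge|P(O)|+o_j/c_1$ for $j=1,2,3$. Since $35\varepsilon=1/(3c_1)$, Lemma~\ref{lem:width} gives
\begin{equation}\label{eq:pay}
|P(O)|+35\,t(O)\ \le\ \max\{|F_1|,|F_2|,|F_3|\}+35c_2 .
\end{equation}
Let $O'$ be $O$ without its votes. The three counts for $O'$ are at most $c_1|F_1|$, $|F_2|$, and $0$. Hence
\begin{equation}\label{eq:seed}
t(O')\ \le\ \max\{|F_1|,|F_2|\}+c_2 .
\end{equation}

\begin{lemma}\label{lem:many}
Let $D=|D_\kappa|$.
\begin{enumerate}
\item[(1)] For $j=1,2$, one can produce $D^{|F_j|}$ distinct answers of $(\A,\B,O)$, each in polynomial time.
\item[(2)] Given $b$, and after $\poly(n)D^{t(O')+1}$ preprocessing time, one can produce $D^{|F_3|}$ distinct answers,
  each in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Compose the all-zero solution $\A\to\T$ with $\kappa$, and apply Lemma~\ref{lem:free} with $\eta=0$. The constraints
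meeting $F_j$ become valid, because $s$ is $0$ and $F_j$ contains no vote.

(2) Let $U'=U(O')$. We look for a homomorphism $f:\A[C\cup U']\to\B$ with values in $D_\kappa$ such that:
\begin{itemize}
\item $f$ agrees with $\kappa$ on $\Delta$, and $f(s)=\kappa(1)$;
\item $f$ sends the hubs and buffers in $U'$ to $\kappa(0)$, and the selectors and votes in $U'$ to $\kappa(b)$.
\end{itemize}
One exists, by composing the honest solution with $\kappa$. All hubs have prescribed values, so the primal graph on the
remaining unknowns is a subgraph of $G[U'\setminus P(O')]$. Dynamic programming therefore finds such an $f$ within the
stated time.

By Lemma~\ref{lem:retract}, $g=f\circ\rho_{O'}$ is a homomorphism from $\A$ to $\B$. It sends every selector and every
vote to $\kappa(b)$. It also sends every buffer of a hub in $O$ to $\kappa(0)$: such a hub is in $U'$, so the buffer is
either in $U'$ or on a wire that is not live with respect to $O'$. Thus Lemma~\ref{lem:free} applies to $F_3$, with
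$\eta$ equal to $1$ on $s$, to $0$ on buffers, and to $b$ on selectors and votes.

Although we cannot compute all of $g$, we know it on $O$. It equals $f$ on $O'$ and $\kappa(b)$ on the votes. Varying the
values on $F_3$ gives the required answers.\done
\end{proof}

\subsection{The Algorithm}

Figure~\ref{fig:alg} shows the algorithm. The answers of each phase buy the time for the next. Only Phase~2 uses the
index $b$.

\begin{figure}[t]
\centering
\fbox{\parbox{0.92\textwidth}{
\textbf{Input}: an instance $(\A,\B,O)$ with $\A\in\boA_b$.\\
\textbf{Output}: all answers, possibly with repetitions.\\
\textbf{Method}: compute $U(O)$, $P(O)$, $F_1$, $F_2$, and $F_3$.
For each homomorphism $\kappa:\A[C]\to\B$, run the following phases.
\begin{enumerate}
\item Produce the answers of Lemma~\ref{lem:many}(1).
\item Produce the answers of Lemma~\ref{lem:many}(2).
\item For each $\pi:P(O)\to D_\kappa$, form the CSP with variables $U(O)\setminus P(O)$ and domain $D_\kappa$ whose
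  solutions extend $\kappa\cup\pi$ to homomorphisms $\A[C\cup U(O)]\to\B$. Run the algorithm of Lemma~\ref{lem:list} on
  it, with the decomposition of Lemma~\ref{lem:width}, and produce the restrictions of these homomorphisms to $O$.
\end{enumerate}
}}
\caption{\textbf{Algorithm} \alg.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:easy}
Both $\ECSP(\boA_0)$ and $\ECSP(\boA_1)$ are solvable WPD. Moreover, $\ECSP(\boA_0\cup\boA_1)$ is solvable in total time
$\poly(n)(1+N)$, where $N$ is the number of answers.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:retract} and~\ref{lem:many}, \alg\ produces only answers. Conversely, any homomorphism $\A\to\B$
restricts to some $\kappa$ and some $\pi$, and its answer is produced in the corresponding run of Phase~3.

We claim that the algorithm is steady. There are polynomially many phases in total. So it suffices to show that, at
every moment, the time spent in the current phase is at most $\poly(n)(1+k)$, where $k$ counts all distinct answers
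produced so far. Fix $\kappa$, and put $D=|D_\kappa|\le n$.

For Phase~1 the claim is immediate. After it, $k\ge D^{\max\{|F_1|,|F_2|\}}$. By~\eqref{eq:seed}, the preprocessing of
Phase~2 takes time at most $\poly(n)D^{c_2+1}k$, so the claim holds for Phase~2 as well. After it,
$k\ge D^{\max\{|F_1|,|F_2|,|F_3|\}}$.

In Phase~3, the primal graph of each CSP is a subgraph of $G[U(O)\setminus P(O)]$, so Lemma~\ref{lem:list} applies with
width $t(O)$. Different choices of $\pi$ give different answers, because $P(O)\subseteq O$. Hence the time spent in this
phase is always at most
\[ \poly(n)\big(D^{|P(O)|+35(t(O)+1)}+k\big). \]
By~\eqref{eq:pay}, this is at most $\poly(n)(D^{35(c_2+1)}+1)\,k$. The claim follows, and Lemma~\ref{lem:steady} gives
polynomial delay.

On $\boA_0\cup\boA_1$, run Phase~3 alone for every $\kappa$ and remove repetitions. This does not require $b$. The answers
of Lemma~\ref{lem:many} still exist, so $D^{|F_j|}\le N$ for $j=1,2,3$. The same estimate bounds the total time by
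$\poly(n)(1+N)$.\done
\end{proof}

\section{Width Characterizations and Certified Solutions}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For the finite vocabulary $\tau$ defined above, the following are equivalent:
\begin{enumerate}
\item[(1)] $\Pol=\NP$;
\item[(2)] some width measure characterizes tractability over $\tau$;
\item[(3)] there are finitely many width measures such that the tractability of a decidable class of $\tau$-structures
  depends only on which of them are bounded on it.
\end{enumerate}
The same holds for classes of pairs $(\A,O)$ and measures defined on such pairs.
\end{theorem}
\begin{proof}
If $\Pol=\NP$, we can test in polynomial time whether a partial assignment extends to a solution. Every class is then
tractable by backtracking, and a constant measure satisfies (2). Clearly, (2) implies (3).

Assume (3), with $k$ measures. For $\beta\in\{0,1\}^{k+1}$, let $\boA^\beta$ consist of the structures obtained by adding
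$j$ isolated elements to a member of $\boA_{\beta_j}$, for $j\in[k+1]$. This class is decidable. It is also tractable: we
count the isolated elements, run the appropriate algorithm from Theorem~\ref{thm:easy}, and combine each answer with
all assignments to the isolated output variables.

By the pigeonhole principle, there are $\beta\ne\beta'$ such that the same measures are bounded on $\boA^\beta$ and on
$\boA^{\beta'}$. Exactly these measures are bounded on $\boA^\beta\cup\boA^{\beta'}$, so this union is tractable. Choose $j$
with $\beta_j\ne\beta'_j$. The union contains every member of $\boA_0\cup\boA_1$ with $j$ isolated elements added. These
elements do not change the answers of $(\A,\T,Z)$, and so $\Pol=\NP$ by Theorem~\ref{thm:hard}.

For pairs, apply the same argument to the classes $\{(\A,O):\A\in\boA^\beta,\ O\subseteq A\}$.\done
\end{proof}

The two algorithms cannot be combined because the answers of Phase~2 are correct only by the promise. To make this
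precise, consider \emph{certified} enumeration, where each answer must be output together with a homomorphism that
extends it. These are the certificates computed in~\cite[Section~5]{GS10}.

\begin{proposition}\label{prop:cert}
Over any finite vocabulary, there is a width measure that is bounded on a class exactly when the class admits
certified enumeration WPD. Unless $\Pol=\NP$, neither $\boA_0$ nor $\boA_1$ admits certified enumeration WPD.
\end{proposition}
\begin{proof}
List all programs as $M_1,M_2,\dots$ Let $w(\A)$ be the least $c$ such that some $M_j$ with $j\le c$ performs certified
enumeration with delay at most $(n+2)^c$ on all instances with left-hand structure $\A$. Exhaustive search shows that
$w(\A)$ is finite. If a class admits certified enumeration WPD, then $w$ is bounded on it.

Conversely, suppose that $w\le c$ on a class. Run $M_1,\dots,M_c$ one after another. Abort a program as soon as it
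exceeds delay $(n+2)^c$, repeats one of its own answers, or gives an incorrect certificate, and keep only the correctly
certified answers. One of the programs produces all answers. The combined algorithm is therefore steady, and
Lemma~\ref{lem:steady} applies, with a certificate stored for each answer.

Finally, suppose that $\boA_b$ admits certified enumeration WPD. Given a formula $\varphi$, run the algorithm on
$(\A(\varphi,\varphi),\T,Z)$ for the time allowed for two answers. If $\varphi$ is satisfiable, the promise holds, and one
of the two certificates is a solution of $I$ with $s=1$. If $\varphi$ is unsatisfiable, no such solution exists, by
Lemma~\ref{lem:decode}. Hence $\Pol=\NP$.\done
\end{proof}

The measure in this proof is defined from running times, and we do not claim that it is computable. Whether certified
enumeration has a combinatorial characterization remains open.

\end{document}
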